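\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}_+}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Mix}{\mathrm{MixL}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\cross}{\mathrm{cr}}
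\newcommand{\Rd}{R^{\star}_{\mathrm{det}}}
\newcommand{\Rp}{R^{\mathrm{pub}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{The Littlestone Dimension of Mixtures Characterizes\\ Partial-Feedback Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial-feedback online learning, several labels may be acceptable, one of them is revealed, and the learner is not told whether it was right. Sublinear regret has so far been characterized through the growth in $T$ of quantities that count the mistakes in a $T$-round game. We give a characterization that does not involve the horizon and holds for every label space and every family of acceptable sets. A class is learnable if and only if the Littlestone dimension of the \emph{mixtures} of its targets is finite at every positive scale. Dimension $d$ at scale $\gamma$ gives regret at most $\gamma T+3T^{d/(d+1)}$. The exponent is optimal for every $d\ge1$, and the critical scale is exactly the best achievable long-run error rate. The theorem extends to the existence-realizable and agnostic regimes, where it supplies the noise-sensitive dimension asked for by \citet{shao}. For finitely many labels and unrestricted acceptable sets, it yields a criterion in terms of two forbidden configurations. We also resolve their open problem on public adversaries. On countable label spaces, randomization never changes learnability against such an adversary, although it can reduce the regret from order $\sqrt T$ to a constant.
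\end{abstract}

\section{Introduction}

A question may have many correct answers while the training data record only one. \citet{shao} formalize this as \emph{partial-feedback online learning}. An unknown set $F$ of hypotheses from a class $\cH$ plays the role of a pool of annotators. A label is acceptable if some member of $F$ would give it. After each prediction the learner is shown one acceptable label, the \emph{witness}. If the witness differs from the prediction, the learner need not know whether it has made a mistake.

The basic question is which classes can be learned. In ordinary online classification, the answer is given by the Littlestone dimension, the length of the longest game in which the adversary can force a mistake in \emph{every} round. The dimensions of \citet{shao} are of a different kind. They are indexed by the horizon $T$ and count how many of the $T$ rounds can be made mistakes. Deciding learnability with them still requires estimating the growth of that count. We give an answer of the first kind.

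\medskip\noindent\textbf{Why mixtures.}
Let $\cH$ consist of the indicators of single points of $\N$ and their complements. For every $F$, one of the two constant predictions is acceptable at all but one instance. A learner that is told its mistakes therefore makes only a constant number of them. With witnesses alone, the adversary can present fresh points and contradict every prediction. At the end, one consistent target rejects all the predicted $0$s and another rejects all the predicted $1$s. Neither needs to reject every prediction, but their even mixture rejects each prediction with probability at least $1/2$. Our main theorem says that this kind of obstruction is the only one. A class is unlearnable exactly when the adversary can force arbitrarily long games in which one mixture of consistent targets rejects every prediction with probability bounded away from zero.

\medskip\noindent\textbf{Contributions.}
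\begin{itemize}
\item \emph{(Characterization with optimal exponent)} We define the Mixture Littlestone dimension $\Mix_\gamma$. With no assumption on the labels or the acceptable sets, the minimax regret satisfies
\[
\lim_{T\to\infty}R^\star(T)/T=\inf\{\gamma:\Mix_\gamma(\cH)<\infty\}.
\]
If $\Mix_\gamma(\cH)=d$, then $R^\star(T)\le\gamma T+3T^{d/(d+1)}$, and the exponent cannot be improved for any $d\ge 1$ (Theorems~\ref{thm:main} and~\ref{thm:tight}).

\item \emph{(Two forbidden configurations)} With finitely many labels and unrestricted acceptable sets, $\cH$ is learnable if and only if its Littlestone dimension and its \emph{crossing number} are finite. The crossing number is defined by pairs of hypotheses on a fixed set of points (Theorem~\ref{thm:cross}).

\item \emph{(Public learnability equals deterministic learnability)} \citet[Section~5.3]{shao} ask whether randomization affects learnability when the adversary sees the sampled predictions. For countable label spaces it does not. Bounded randomized regret implies $O(\sqrt T)$ deterministic regret, and this is tight (Theorems~\ref{thm:public} and~\ref{thm:publictight}).

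\item \emph{(A noise-sensitive dimension)} \citet[Section~6]{shao} ask for a dimension that accounts for departures from set realizability. A penalized form of $\Mix_\gamma$ determines exactly which linear trade-offs between regret and noise are achievable. In particular, it characterizes existence-realizable and agnostic learnability (Theorem~\ref{thm:noise}).
\end{itemize}

\noindent\textbf{Technical Challenge.}
A finite dimension gives a strategy that cannot be wrong in all of $d+1$ rounds. Usually one updates such a strategy on its mistakes. Here mistakes are hidden, and a round that looks like a mistake may be cleared by later evidence. We pass to a Bayesian game and keep a stack of suspected mistakes. The posterior probability of each mistake is a bounded martingale, so a suspicion has a definite chance of never being cleared. The dimension bounds the height of the stack, and together these two facts bound the number of insertions.

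\section{Related Works}

\citet{littlestone} characterized realizable online classification, and \citet{bendavid} and \citet{daniely} treated the agnostic and multiclass cases. \citet{raman} characterized learning when the whole acceptable set is revealed. With a single witness, \citet{joshi} proved a mistake bound logarithmic in the number of targets. \citet{shao} expressed the deterministic regret exactly, and bounded the randomized regret, by horizon-dependent dimensions. For finite label spaces, \citet{pour} characterized bounded deterministic mistakes, both with and without a bit that reports each mistake. Our dimension is a scale-sensitive, randomized form of their mistake-known dimension, applied to the convex hull of the targets.

The closest result in spirit is due to \citet{hanneke}. When acceptable sets have at most $\ell$ elements, they reduce PAC learning from witnesses to learning intersections of $\ell+1$ targets from full sets. Without a size bound, they show that no dimension determined by finite subclasses characterizes PAC learnability. Our result is online and needs no size bound. Our trees may branch infinitely, so our dimension need not be determined by finite subclasses. Our general theorem also applies to approachability \citep{blackwell}. In Banach spaces, \citet{rakhlin} relate the sufficiency of Blackwell's one-shot condition to martingale convergence. Corollary~\ref{cor:approach} gives a criterion for each individual game, with no assumption on the space.

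Several of our tools are standard. The martingale of posteriors is central to repeated games with hidden payoffs \citep{aumann}. Minimax duality is a familiar route to regret bounds \citep{abernethy,lattimore}. Running a Littlestone-type strategy on subsets of the rounds is due to \citet{bendavid}. The proof of Theorem~\ref{thm:cross} uses the good-set argument of \citet{malliaris}, and the crossing number is a relative of the star number \citep{hannekeyang}.

\section{Formal Definition}

We use the model of \citet{shao}. It consists of an instance space $\X$, a measurable label space $\Y$ with measurable singletons, a family $\cS$ of measurable subsets of $\Y$, and a class $\cH\subseteq\Y^\X$. Let $\Pi$ be the set of probability measures on $\Y$. A \emph{target} is a nonempty set $F\subseteq\cH$, and $F(x):=\{f(x):f\in F\}$. It is \emph{consistent} with $(x_t,y_t)_{t\le n}$ if $y_t\in F(x_t)\in\cS$ for every $t$. We assume that some pair $(x,y)$ has a consistent target.

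\medskip\noindent\textbf{Protocol.}
The horizon $T$ is known. In round $t$ the learner receives $x_t$, chooses $\pi_t\in\Pi$ as a function of $(x_s,y_s)_{s<t}$ and $x_t$, and receives a witness $y_t$ from a hidden set $S_t\in\cS$. Its loss is $\pi_t(S_t^{\rm c})$, which it does not observe. Its regret is
\[
\mathrm{Reg}:=\sum_{t=1}^T\pi_t(S_t^{\rm c})-\min_{f\in\cH}\sum_{t=1}^T\ind\{f(x_t)\notin S_t\}.
\]

\noindent\textbf{Realizability and learnability.}
A sequence is \emph{set-realizable} if $S_t=F(x_t)$ for one target $F$ and all $t$. The regret is then the total loss. Until Section~\ref{sec:noise}, the partial-feedback game is always set-realizable. Let $R^\star(T)$ be the infimum over learners of the worst-case regret. Let $\Rd(T)$ be the same quantity for learners that play only point masses. The class is \emph{learnable} if $R^\star(T)=o(T)$, and \emph{deterministically learnable} if $\Rd(T)=o(T)$. We write $\Ldim(\cH)$ for the multiclass Littlestone dimension.

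\section{Randomized Learners}

\subsection{Mixture Littlestone Dimension}

A \emph{play} is a finite sequence $(x_i,\pi_i,y_i)_{i\le n}$ of instances, predictions and witnesses. A \emph{tree} of depth $n$ specifies an instance $x_i(\pi_1,\dots,\pi_{i-1})$ and a witness $y_i(\pi_1,\dots,\pi_i)$ for each $i\le n$ and all predictions. Each path $(\pi_1,\dots,\pi_n)\in\Pi^n$ thus gives a play.

\begin{definition}[Mixture Littlestone Dimension]\label{def:mix}
Let $\gamma\in[0,1]$. A play $(x_i,\pi_i,y_i)_{i\le n}$ is \emph{$\gamma$-refuted} if there is a finitely supported distribution $Q$ on targets consistent with $(x_i,y_i)_{i\le n}$ such that
\[
\E_{F\sim Q}\,\pi_i\big(F(x_i)^{\rm c}\big)>\gamma\qquad\text{for every }i\le n.
\]
The dimension $\Mix_\gamma(\cH)$ is the supremum of the depths of trees all of whose plays are $\gamma$-refuted.
\end{definition}

The dimension is nonincreasing in $\gamma$ and vanishes at $\gamma=1$. Deleting rounds from a $\gamma$-refuted play leaves a $\gamma$-refuted play.

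\begin{theorem}[Learnability Determined by $\Mix$]\label{thm:main}
Fix any $\X,\Y,\cS,\cH$ and $\gamma\in[0,1]$, and let $d=\Mix_\gamma(\cH)$.
\begin{enumerate}
\item If $T\le d$, then $R^\star(T)\ge\gamma T$.
\item If $d<\infty$, then $R^\star(T)\le\gamma T+3T^{d/(d+1)}$ for every $T$.
\end{enumerate}
Consequently $\lim_{T}R^\star(T)/T=\inf\{\gamma:\Mix_\gamma(\cH)<\infty\}$, and $\cH$ is learnable if and only if $\Mix_\gamma(\cH)<\infty$ for every $\gamma>0$.
\end{theorem}

\begin{remark*}
No single scale suffices. Let $\X=\N$ and $\cH=\Y^\X$, and let $\cS$ consist of the complements of singletons. For $\Y=[k]$ with $k\ge2$, the dimension is $0$ at scales $\gamma\ge1/k$ and infinite below. For $\Y=\N$, it is $0$ at every positive scale and infinite at scale $0$.
\end{remark*}

\subsection{A General Theorem for Hidden Losses}

The proof uses only that losses are affine and that legal sequences stay legal when rounds are deleted. We state it in this generality.

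\begin{definition}[Hereditary Problem]\label{def:her}
Let $\Pi$ be any nonempty convex set. A \emph{hereditary problem} is a set $\W$ of finite sequences of triples $(x,y,\ell)$, where $x$ is an instance, $y$ is a feedback symbol, and $\ell:\Pi\to(-\infty,1]$ is affine. We require $\W$ to be closed under taking subsequences and to contain sequences of every length. Its value is
\[
V(T):=\inf_{\text{learners}}\ \sup_{(x_t,y_t,\ell_t)_{t\le T}\in\W}\ \sum_{t=1}^T\ell_t(\pi_t),
\]
where $\pi_t$ depends only on $(x_s,y_s)_{s<t}$ and $x_t$. A play $(x_i,\pi_i,y_i)_{i\le n}$ is $\gamma$-refuted if some finitely supported distribution on $\{\ell_{1:n}:(x_i,y_i,\ell_i)_{i\le n}\in\W\}$ has $\E\,\ell_i(\pi_i)>\gamma$ for every $i$. This defines $\Mix_\gamma(\W)$ as before.
\end{definition}

\begin{theorem}[Value of a Hereditary Problem]\label{thm:general}
Let $\gamma\in[0,1]$ and $d=\Mix_\gamma(\W)$. Then $V(T)\ge\gamma T$ for $T\le d$. If $d<\infty$, then $V(T)\le\gamma T+3T^{d/(d+1)}$ for every $T$.
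\end{theorem}

Theorem~\ref{thm:main} is the case $\ell_t(\pi)=\pi(F(x_t)^{\rm c})$, with $F$ ranging over the consistent targets. The full proof of Theorem~\ref{thm:general} is in Appendix~\ref{app:general}.

\begin{algorithm}[t]
\caption{Posterior Stack Learner}\label{alg:stack}
\KwIn{a finitely supported prior on length-$T$ sequences in $\W$; the strategy $\phi$ of Lemma~\ref{lem:soa}; a margin $\eta>0$}
start with an empty stack\;
\For{$t=1,\dots,T$}{
let $I_t$ be the set of rounds on the stack, and let $\sigma$ be the play they form\;
receive $x_t$, predict $\pi_t=\phi(\sigma,x_t)$, and receive $y_t$\;
let $M_{s,t}=\E[\ell_s(\pi_s)\mid x_1,y_1,\dots,x_t,y_t]$ for $s\le t$\;
\lIf{$M_{t,t}\ge\gamma+\eta$}{push $t$}
\If{some $s$ on the stack has $M_{s,t}\le\gamma$}{remove the lowest such $s$ and everything above it\;}
}
\end{algorithm}

\begin{proofsketch}
For the lower bound, follow the tree and average over the mixture. For the upper bound, a rank argument gives a strategy $\phi$ whose $\gamma$-refuted plays have length at most $d$. Against a known prior, run Algorithm~\ref{alg:stack}. After each round the posterior refutes the play on the stack, so the stack has height at most $d$. By optional stopping, a pushed round has probability at least $\eta$ of never falling to posterior loss $\gamma$. Each round has at most one such round pushed directly on top of it. Hence the expected number of pushes at height $j$ is at most $\eta^{-j}$, and the total loss is at most $(\gamma+\eta)T+\sum_{j=0}^d\eta^{-j}$. Every prediction comes from a finite list that does not depend on the prior. The minimax theorem therefore applies, even when $\Y$ is infinite.
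\end{proofsketch}

For games with vector payoffs, the theorem says that weights chosen in hindsight can be replaced by uniform weights.

\begin{corollary}[Approachability in Any Normed Space]\label{cor:approach}
Let $C$ be a nonempty convex subset of a real normed space. In each round a player chooses $\pi_t\in\Pi$, observes the opponent's reply $b_t$, and receives $v_t=v(\pi_t,b_t)$. Suppose $v$ is affine in $\pi$ and $\dist(v(\pi,b),C)\le1$ always. Let $\gamma\in[0,1]$. If the player can force $\dist(\conv\{v_1,\dots,v_n\},C)\le\gamma$ in $n$ rounds, then for every $T$ the player can force
\[
\dist\Big(\frac1T\sum_{t=1}^Tv_t,\,C\Big)\le\gamma+3T^{-1/n}.
\]
Thus the minimax distance tends to zero if and only if such an $n$ exists for every $\gamma>0$.
\end{corollary}

\subsection{Optimality of the Exponent}

\begin{theorem}[Matching Lower Bound]\label{thm:tight}
For every $d\ge1$ there is a set-realizable problem with countable $\X$ and $\Y$ such that $\Mix_0(\cH)=d$ and $R^\star(T)\ge\frac38T^{d/(d+1)}-1$ for every $T$.
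\end{theorem}

\begin{proofsketch}
The adversary runs a random counter with $d+1$ nested time scales. Each scale has one label, whose acceptability is disclosed when the current period of that scale ends. Each label is wrong with conditional probability $\eta$, and the counter lasts about $\eta^{-(d+1)}$ rounds. On the other hand, a learner that tries the labels from the slowest scale to the fastest makes one prediction that every consistent target accepts. See Appendix~\ref{app:tight}.
\end{proofsketch}

\subsection{Relation with Other Combinatorial Dimensions}

In a refuted play, every set of rounds contains a $\gamma$ fraction of mistakes for some target. This lets us pass to structured sets of rounds and obtain a criterion stated directly in terms of $\cH$.

\begin{definition}[Crossing Number]
Instances $x_1,\dots,x_n$ form a \emph{crossing set} if, for each $i$, there are two distinct labels $y_i^0,y_i^1$ and hypotheses $f_i^0,g_i^0,f_i^1,g_i^1\in\cH$ such that, for $b\in\{0,1\}$,
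\[
f_i^b(x_i)=g_i^b(x_i)=y_i^b
\qquad\text{and}\qquad
f_i^b(x_j)\ne g_i^b(x_j)\quad\text{for all }j\ne i.
\]
The \emph{crossing number} $\cross(\cH)$ is the supremum of the sizes of crossing sets.
\end{definition}

\begin{theorem}[Finite Label Spaces]\label{thm:cross}
Let $2\le|\Y|<\infty$, and let $\cS$ contain every nonempty subset of $\Y$. The following are equivalent:
\begin{enumerate}
\item $\cH$ is learnable;
\item $\cH$ is deterministically learnable;
\item $\Ldim(\cH)<\infty$ and $\cross(\cH)<\infty$.
\end{enumerate}
If they fail, then $R^\star(T)\ge T/8$ for every $T$.
\end{theorem}

For example, the indicators of sets of size at most $s$ are learnable, since two of them disagree on at most $2s$ points. The class in the introduction has finite Littlestone dimension and infinite crossing number.

\begin{proofsketch}
Suppose $\Ldim(\cH)<\infty$ and $\Mix_\gamma(\cH)=\infty$. A random path in a deep tree contains a large set of rounds on which every hypothesis is nearly constant and every label is predicted often. For any witness at a late round, the mixture provides two hypotheses through that witness with different typical values. These pairs form a crossing set after a sparse set of conflicts is removed. The converse follows from Ramsey's theorem. See Appendix~\ref{app:cross}.
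\end{proofsketch}

\section{Public Setting and Deterministic Learners}

In the \emph{public} setting, the adversary chooses $x_t$, the learner chooses $\pi_t$, and the adversary chooses $y_t$. Then $\hat y_t\sim\pi_t$ is drawn and shown to both players. The adversary must keep some target consistent. The final loss is the maximum, over consistent targets $F$, of $|\{t:\hat y_t\notin F(x_t)\}|$. Let $\Rp(T)$ be the minimax expected loss. \citet{shao} showed that $\Rp(T)$ can be linear while $R^\star(T)$ is bounded. They left open whether public learnability differs from deterministic learnability.

\begin{theorem}[Public Learnability Equals Deterministic Learnability]\label{thm:public}
Let $\Y$ be countable, and let $\X,\cS,\cH$ be arbitrary. For all integers $1\le m\le T$,
\[
\Rp(T)\le\Rd(T)\le m\,\Rp(T)+\lceil T/m\rceil\,\Rp(m).
\]
Hence $\Rp(T)=o(T)$ if and only if $\Rd(T)=o(T)$. If $\Rp(T)\le B$ for all $T$, then $\Rd(T)\le2B\lceil\sqrt T\rceil$.
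\end{theorem}

\begin{proofsketch}
An adversary for deterministic learners chooses its witness after seeing the prediction, so that witness cannot legally be shown to the public learner who made the prediction. We use two public learners. A \emph{student}, restarted every $m$ rounds, makes the predictions that the adversary sees. A \emph{teacher} receives the true witnesses, and its own sampled predictions serve as the student's witnesses. Each learner now faces a legal public adversary. A mistake of the teacher spoils at most one block of the student. See Appendix~\ref{app:public}.
\end{proofsketch}

\begin{theorem}[The Square Root Is Necessary]\label{thm:publictight}
There is a set-realizable problem with countable $\X$ and $\Y$ such that $\Rp(T)\le4$ and $\Rd(T)\ge\sqrt T$ for every $T$.
\end{theorem}

\begin{remark*}
Theorem~\ref{thm:public} needs some assumption on $\Y$, because of the classical failure of Fubini's theorem for the order on $\omega_1$. Let $\Y=\omega_1$ with the countable/co-countable $\sigma$-algebra. Let $\cS$ consist of the tails $[\alpha,\omega_1)$, and let $\X=\N$ and $\cH=\Y^\X$. On fresh instances, the witness $\hat y_t+1$ makes every deterministic prediction a mistake. Under the measure that gives mass one to co-countable sets, the prediction almost surely exceeds the witness, so $\Rp(T)=0$.
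\end{remark*}

\section{Agnostic and Existence-Realizable Settings}\label{sec:noise}

In the \emph{agnostic} regime, any sequence with $y_t\in S_t\in\cS$ is legal. The \emph{existence-realizable} regime also requires some $f^\star\in\cH$ with $f^\star(x_t)\in S_t$ for all $t$. Fix either regime. We measure the noise of a legal sequence by its distance from set realizability,
\[
\nu:=\min_{\text{targets }F}\big|\{t:S_t\ne F(x_t)\}\big|.
\]
For a price $\lambda\ge0$, let $\W_\lambda$ consist of the sequences $(x_t,y_t,\ell_t)_t$ with
\begin{equation}\label{eq:noise}
\ell_t(\pi)=\pi(S_t^{\rm c})-\ind\{f(x_t)\notin S_t\}-\lambda\,\ind\{S_t\ne F(x_t)\},
\end{equation}
where $(x_t,S_t,y_t)_t$ is legal, $f\in\cH$, and $F$ is a target. Define $\Mix_{\gamma,\lambda}(\cH):=\Mix_\gamma(\W_\lambda)$.

\begin{theorem}[Noise-Sensitive Characterization]\label{thm:noise}
Let $\lambda\ge0$ and $\gamma\in[0,1)$. The guarantee
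\[
\mathrm{Reg}\le\lambda\nu+\gamma T+o(T)\qquad\text{uniformly over legal sequences}
\]
is achievable if and only if $\Mix_{\gamma',\lambda}(\cH)<\infty$ for every $\gamma'\in(\gamma,1]$. If $d=\Mix_{\gamma,\lambda}(\cH)<\infty$, the $o(T)$ term can be taken to be $3T^{d/(d+1)}$. In particular, sublinear regret is achievable in the chosen regime if and only if $\Mix_{\gamma,0}(\cH)<\infty$ for all $\gamma>0$.
\end{theorem}

\begin{proof}
Legal sequences are closed under subsequences, and the functions in \eqref{eq:noise} are affine and at most $1$. So $\W_\lambda$ is a hereditary problem. Maximizing $\sum_t\ell_t(\pi_t)$ over $f$ and $F$ gives $\mathrm{Reg}-\lambda\nu$, so $V(T)$ is the minimax value of this quantity. By Theorem~\ref{thm:general}, infinite dimension at scale $\gamma'$ gives $V(T)\ge\gamma'T$ for all $T$. Finite dimension $d$ at scale $\gamma'$ gives $V(T)\le\gamma'T+3T^{d/(d+1)}$, and the proof in Appendix~\ref{app:general} produces a learner meeting this bound. All the claims follow.
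\end{proof}

\section{Conclusion}

For randomized learners, hiding the mistakes has the same effect on learnability as replacing the targets by their mixtures. This determines the exact long-run error rate for arbitrary label spaces, and it gives the optimal exponent for each value of the dimension. Against a public adversary on a countable label space, randomization can improve the rate but does not enlarge the family of learnable classes.

Two questions remain. Our learner comes from the minimax theorem, and we give no efficient implementation. For infinite label spaces, we also do not know a horizon-free characterization of deterministic learnability.

\appendix

\section{Proof of Learnability with Randomized Learners}\label{app:general}

Fix a hereditary problem $\W$ and a scale $\gamma\in[0,1]$, and let $d=\Mix_\gamma(\W)$. We write ``refuted'' for ``$\gamma$-refuted''. The empty play is refuted. Every subsequence of a refuted play is refuted, because the distribution can be restricted to the remaining rounds. In the two lemmas below we assume $d<\infty$.

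A \emph{strategy} $\phi$ maps a play and an instance to a prediction. A play \emph{follows} $\phi$ if each of its predictions is obtained by applying $\phi$ to the preceding rounds and the current instance.

\begin{lemma}\label{lem:soa}
There is a strategy $\phi$ such that every refuted play following $\phi$ has length at most $d$.
\end{lemma}

\begin{proof}
For a refuted play $\sigma$, let $\mathrm{rk}(\sigma)$ be the largest depth of a tree such that the concatenation $\sigma\tau$ is refuted for every play $\tau$ of the tree. Since $\tau$ is then refuted too, $0\le\mathrm{rk}(\sigma)\le d$. Truncations of such a tree have the same property.

Fix a refuted $\sigma$ of rank $r$ and an instance $x$. Suppose that for every $\pi$ there is a $y$ for which $\sigma\,(x,\pi,y)$ is refuted and has rank at least $r$. Put $x$ at a root, answer each $\pi$ by its $y$, and attach the corresponding tree of depth $r$. This shows $\mathrm{rk}(\sigma)\ge r+1$, a contradiction. So there is a prediction $\phi(\sigma,x)$ all of whose refuted one-round extensions have rank less than $r$. Define $\phi$ arbitrarily on plays that are not refuted.

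If a refuted play follows $\phi$, then all its prefixes are refuted and their ranks strictly decrease. Its length is therefore at most $d$.
\end{proof}

Given observations $(x_s,y_s)_{s<t}$ and a set $I\subseteq[t-1]$, let $\sigma_I$ be the unique play that follows $\phi$ and has instances and feedback $(x_s,y_s)_{s\in I}$, in increasing order of $s$. Put
\[
\pi_t^I:=\phi(\sigma_I,x_t).
\]
These finitely many predictions depend only on the observations. They do not depend on what the learner actually predicted earlier.

\begin{lemma}\label{lem:bayes}
Let $P$ be a finitely supported distribution on the length-$T$ sequences in $\W$, and let $\eta>0$. There are sets $I_t\subseteq[t-1]$, each a function of $(x_s,y_s)_{s<t}$, such that
\[
\E_P\sum_{t=1}^T\ell_t(\pi_t^{I_t})\le B_\eta:=(\gamma+\eta)T+\sum_{j=0}^d\eta^{-j}.
\]
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:stack}, and set $I_t=\emptyset$ on histories of probability zero. Let $\cO_t$ be the $\sigma$-algebra generated by $(x_s,y_s)_{s\le t}$. By induction, $I_t$ is $\cO_{t-1}$-measurable and $\pi_t$ is $\cO_t$-measurable. For each $s$, the process $M_{s,t}=\E[\ell_s(\pi_s)\mid\cO_t]$, $t\ge s$, is a martingale bounded above by $1$.

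\paragraph{The height of the stack.}
While a round $s$ is on the stack, the rounds below it are exactly those of $I_s$. The rounds on the stack therefore form a play that follows $\phi$. In particular, $\pi_t=\pi_t^{I_t}$.

After the removal step of round $t$, every $s$ on the stack has $M_{s,t}>\gamma$. Condition $P$ on the observations up to time $t$, and restrict each sequence to the rounds on the stack. By heredity, the restricted sequences lie in $\W$. They have the observed instances and feedback, so this distribution refutes the play on the stack. Lemma~\ref{lem:soa} gives $|I_{t+1}|\le d$.

\paragraph{Permanent rounds.}
If round $t$ is pushed, define its \emph{height} as $|I_t|+1\in[d+1]$ and its \emph{parent} as $\max I_t$, with $\max\emptyset=0$. This includes rounds that are pushed and immediately removed. Let $N_j$ be the number of pushes at height $j$, and put $N_0=1$. Call a pushed round $t$ \emph{permanent} if $M_{t,u}>\gamma$ for all $t\le u\le T$. A permanent round can be removed only together with a round below it.

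Two permanent rounds $t<t'$ cannot have the same parent $v$. Indeed, removed rounds never return. Since $v$ is the parent of $t'$, no round of $I_t$ was removed during rounds $t,\dots,t'-1$. Hence $t$ was not removed either. So $t\in I_{t'}$, which contradicts $\max I_{t'}=v<t$. The parent of a push at height $j\ge2$ is a push at height $j-1$. It follows that
\begin{equation}\label{eq:perm}
|\{\text{permanent rounds of height }j\}|\le N_{j-1}\qquad(1\le j\le d+1).
\end{equation}

\paragraph{Counting pushes.}
Let $A_{t,j}\in\cO_t$ be the event that $t$ is pushed at height $j$. Let $\tau$ be the first $u\ge t$ with $M_{t,u}\le\gamma$, or $T$ if there is none. On $A_{t,j}$ we have $M_{t,\tau}\le\gamma+\ind\{t\text{ is permanent}\}$, since $M_{t,\tau}\le1$ and $\gamma\ge0$. Optional stopping gives
\[
\eta\le M_{t,t}-\gamma\le\Pr(t\text{ is permanent}\mid\cO_t)\qquad\text{on }A_{t,j}.
\]
Sum over $t$, take expectations, and use \eqref{eq:perm}:
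\begin{equation}\label{eq:count}
\eta\,\E N_j\le\E\sum_{t=1}^T\ind_{A_{t,j}}(M_{t,t}-\gamma)\le\E N_{j-1}.
\end{equation}
Thus $\E N_j\le\eta^{-j}$. A round that is not pushed has $M_{t,t}<\gamma+\eta$. Using the second inequality in \eqref{eq:count} for the pushed rounds,
\[
\E\sum_{t=1}^T\ell_t(\pi_t)=\E\sum_{t=1}^TM_{t,t}\le(\gamma+\eta)T+\sum_{j=1}^{d+1}\E N_{j-1}\le B_\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Lower bound.} If $T\le d$, there is a tree of depth $T$ all of whose plays are refuted. Run any learner along it. Under the refuting distribution, the expected total loss of the resulting play exceeds $\gamma T$. So some sequence in $\W$ with these observations gives loss greater than $\gamma T$.

\emph{Upper bound.} Let $K$ be the product, over $t\in[T]$ and all histories $o=(x_s,y_s)_{s<t}$, of the simplex of distributions on subsets of $[t-1]$. By Tychonoff's theorem, $K$ is compact. An element $\kappa\in K$ defines the learner
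\[
\pi_t=\sum_{I\subseteq[t-1]}\kappa_{o_t}(I)\,\pi_t^I,\qquad o_t=(x_s,y_s)_{s<t}.
\]
Since the losses are affine, its loss on a length-$T$ sequence $w\in\W$ is
\[
\Lambda(\kappa,w)=\sum_{t=1}^T\sum_{I\subseteq[t-1]}\kappa_{o_t}(I)\,\ell_t(\pi_t^I).
\]
For fixed $w$, this is a linear function of finitely many coordinates of $\kappa$. Hence the set $K_w:=\{\kappa:\Lambda(\kappa,w)\le B_\eta\}$ is closed.

Let $W$ be a finite set of such sequences. The finite-dimensional minimax theorem and Lemma~\ref{lem:bayes} give
\[
\min_{\kappa\in K}\max_{w\in W}\Lambda(\kappa,w)=\max_{P\in\Delta(W)}\min_{\kappa\in K}\E_{w\sim P}\Lambda(\kappa,w)\le B_\eta,
\]
where $\Delta(W)$ is the set of distributions on $W$. So the sets $K_w$ have the finite intersection property, and one $\kappa$ lies in all of them. Thus $V(T)\le B_\eta$.

Take $\eta=T^{-1/(d+1)}$. If $\eta\le1/2$, then $B_\eta\le\gamma T+\eta T+2\eta^{-d}=\gamma T+3T^{d/(d+1)}$. If $\eta>1/2$, then $3T^{d/(d+1)}=3\eta T>T$, and every learner meets the bound.
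\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approach}]
Let $\Xi$ be the set of continuous linear functionals $\xi$ with $\|\xi\|\le1$ and $\sup_C\xi<\infty$. By the Hahn--Banach theorem, $\dist(z,C)=\sup_{\xi\in\Xi}(\xi(z)-\sup_C\xi)$. Consider the hereditary problem with a single instance, feedback $b_t$, and losses $\ell_t(\pi)=\xi(v(\pi,b_t))-\sup_C\xi$, where one $\xi\in\Xi$ is used in all rounds. Then $V(T)/T$ is the minimax distance from the average payoff to $C$.

If $Q$ refutes a play of length $n$, every $z\in\conv\{v_1,\dots,v_n\}$ satisfies
\[
\dist(z,C)\ge\E_{\xi\sim Q}\big[\xi(z)-\sup\nolimits_C\xi\big]\ge\min_{i\le n}\E_Q\,\ell_i(\pi_i)>\gamma.
\]
The assumed strategy therefore finds an unrefuted play in every tree of depth $n$. So the dimension is at most $n-1$, and the learner constructed above gives the bound. The converse in the last sentence of the corollary holds because the average lies in the convex hull.
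\end{proof}

\section{Proof of Optimality of the Exponent}\label{app:tight}

The next lemma lets us specify a set-realizable problem by listing its set-valued maps. We use it again in Appendix~\ref{app:public}.

\begin{lemma}\label{lem:embed}
Let $\X$ and $\Y_0\neq\emptyset$ be countable, and let $\cG$ be a countable family of maps $\X\to2^{\Y_0}$. Put $\Y=\Y_0\sqcup(\cG\times\N\times\X)$, and call the new labels \emph{tags}. There are $\cH$ and $\cS$ such that a nonempty sequence is set-realizable exactly when, for some $G\in\cG$ and $k\in\N$,
\[
G(x_t)\ne\emptyset\quad\text{and}\quad S_t=G(x_t)\cup\{(G,k,x_t)\}\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Let $\cH$ consist of all functions $\X\to\Y_0$ and the functions $h_{G,k}(x)=(G,k,x)$. Let $\cS$ consist of the sets $G(x)\cup\{(G,k,x)\}$ with $G(x)\ne\emptyset$. Each set in $\cS$ contains exactly one tag and is determined by it. A target realizing a nonempty sequence therefore contains exactly one $h_{G,k}$, and its sets have the stated form. Conversely, take the target consisting of $h_{G,k}$ and all $f:\X\to\Y_0$ with $f(x)\in G(x)$ whenever $G(x)\ne\emptyset$.
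\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Put $p=d+1$. Let $\X$ be the set of finite words over $[p]$, and let
\[
\Y_0=\{a_1,\dots,a_p\}\cup\{w_{j,\beta}:j\in[p],\ \beta\in\{0,1\}\}.
\]
For $N\ge1$, $c\in[p]^N$ and $b\in\{0,1\}^N$, define $G_{c,b}$ on the prefixes $c_{<t}$, $t\in[N]$, by
\[
G_{c,b}(c_{<t})=\{w_{c_t,b_t}\}\cup\{a_j:\text{the first letter $\le j$ in $c_t\cdots c_N$ exists and equals $j$}\}.
\]
On all other words, $G_{c,b}$ is empty. Note that $a_{c_t}\in G_{c,b}(c_{<t})$. Apply Lemma~\ref{lem:embed} to this family.

\paragraph{The dimension is at most $d$.}
In any tree of depth $p$, make the following prediction in round $i$. If the instance has appeared before, repeat its witness. Otherwise, if it is a proper prefix of an earlier instance whose next letter is $j$, predict $a_j$. In all other cases predict $a_i$.

If no target is consistent with the resulting play, the play is not $0$-refuted. Otherwise it suffices to find one prediction accepted by every consistent target. Any prediction made by one of the first two rules has this property. So suppose that neither rule is used. All instances are prefixes of one word, so they are $c_{<t_1},\dots,c_{<t_p}$ with $t_1<\dots<t_p$. The word $c_{<t_p}$ is the same for all consistent targets. Put $u_i=c_{t_i}\cdots c_{t_p-1}$, so that $u_p$ is empty.

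Suppose some $u_i$ contains a letter $\le i$, and take the least such $i$. Then $u_i$ contains no letter $<i$: this is clear for $i=1$, and otherwise $u_i$ is a suffix of $u_{i-1}$. So every consistent target accepts $a_i$ in round $i$.

Suppose instead that no $u_i$ contains a letter $\le i$. The last witness identifies a label $a_j$ that every consistent target accepts at $c_{<t_p}$. Indeed, that witness is $a_j$, or $w_{j,\beta}$, or a tag that determines $j=c_{t_p}$. Since $u_j$ has no letter $\le j$, every consistent target also accepts $a_j$ at $c_{<t_j}$, which is the prediction of round $j$. Hence $\Mix_0(\cH)\le p-1=d$.

\paragraph{The regret is large.}
Let $\eta=\frac12T^{-1/p}$. Draw $c_1,c_2,\dots$ independently from $\{0,\dots,p\}$ with $\Pr(c_t\le j)=\eta^{p-j}$. Independently, draw fair bits $b_1,b_2,\dots$ and a uniform $k\in\{1,2\}$. Let $\tau$ be the first $t$ with $c_t=0$, which is almost surely finite, and let $N=\max(T,\tau)$. Define $c'\in[p]^N$ by $c'_t=c_t$ for $t<\tau$ and $c'_t=p$ for $t\ge\tau$. The adversary uses $G_{c',b_{1:N}}$ with tag index $k$. In round $t$ it presents $c'_{<t}$ and reveals $w_{c'_t,b_t}$.

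Define an auxiliary loss $\tilde\ell_t:\Y\to\{0,1\}$ as follows:
\begin{itemize}
\item $\tilde\ell_t(a_j)=1$ exactly when the first letter $\le j$ in $c_tc_{t+1}\cdots$ is less than $j$;
\item $\tilde\ell_t(w_{j,\beta})=1$ exactly when $\beta\ne b_t$;
\item $\tilde\ell_t(G,k',x)=1$ exactly when $k'\ne k$.
\end{itemize}
For $t<\tau$, a label with auxiliary loss $1$ is unacceptable. To see this for $a_j$, let $s\le\tau$ be the first time $s\ge t$ with $c_s\le j$. If $s<\tau$, then $c$ and $c'$ agree up to $s$. If $s=\tau$, then $j<p$, and $c'_t\cdots c'_N$ has no letter $\le j$.

The event $\{\tau\ge t\}$ is determined by $c_{<t}$. On this event, $\pi_t$ is a function of $(c_{<t},b_{<t})$. Given $(c_{<t},b_{<t})$, each $a_j$ has expected auxiliary loss $\eta$, and every other label has expected auxiliary loss at least $1/2\ge\eta$. Round $\tau$ contributes auxiliary loss at most $1$. So every learner has expected total loss at least
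\[
\eta\sum_{t=1}^T\Pr(\tau\ge t)-1\ge\eta T(1-T\eta^p)-1=\tfrac12(1-2^{-p})T^{1-1/p}-1\ge\tfrac38T^{d/(d+1)}-1.
\]
Finally, $\Mix_0(\cH)<d$ would contradict Theorem~\ref{thm:main} for large $T$. Hence $\Mix_0(\cH)=d$.
\end{proof}

\section{Proof of the Criterion for Finite Label Spaces}\label{app:cross}

Let $k=|\Y|$ and $L=\Ldim(\cH)$. We use two known facts.
\begin{itemize}
\item[(F1)] If $L<\infty$, then for each $n$ there is a set of at most $(kn+1)^L$ \emph{experts} with the following properties. Each outputs a label in round $t$ as a function of $x_1,\dots,x_t$. For every $x_{1:n}$ and $h\in\cH$, some expert outputs $h(x_t)$ in every round \citep{bendavid,daniely}.
\item[(F2)] A family of subsets of $\X$ with finite Littlestone dimension has finite dual Littlestone dimension (\citealp[Lemma~6.7.9]{hodges}; \citealp{bhaskar}). That is, for some $p$, every complete binary decision tree of depth $p$ that queries membership in sets of the family has a leaf reached by no instance.
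\end{itemize}
If $L<\infty$, then (F2) applies to the level sets $\{x:h(x)=a\}$, $h\in\cH$, $a\in\Y$. Indeed, suppose they shatter a Littlestone tree of depth $n$. An expert and a label determine one path, and by (F1) every path arises in this way. So $2^n\le k(kn+1)^L$, which bounds $n$.

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Replacing $\pi_t$ by its most likely label multiplies the loss by at most $k$. So conditions 1 and 2 are equivalent.

\paragraph{If condition 3 fails, then $R^\star(T)\ge T/8$.}
If $L=\infty$, a uniformly random path in a Littlestone tree, with a one-element target, gives $R^\star(T)\ge T/2$. Suppose $L<\infty$ and $\cross(\cH)=\infty$. In a crossing set, color each pair $i<j$ by the eight labels $u_i(x_j),u_j(x_i)$, where $u$ ranges over the four families $f^0,g^0,f^1,g^1$. Ramsey's theorem gives arbitrarily large crossing sets in which each family has labels $u^-,u^+$ with
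\[
u_i(x_j)=u^-\ \text{ for }j<i,\qquad u_i(x_j)=u^+\ \text{ for }j>i.
\]
If $u^-\ne u^+$, the hypotheses $u_i$ with even $i$ act as thresholds on the points $x_j$ with odd $j$. For a large enough set, binary search then contradicts $L<\infty$. We may thus take a crossing set $x_1,\dots,x_T$ with $u^-=u^+=:\bar u$ for each family. By the crossing property, $\bar f^b\ne\bar g^b$.

Draw fair bits $b_1,\dots,b_T$ and uniform families $u^0\in\{f^0,g^0\}$ and $u^1\in\{f^1,g^1\}$, all independently. Present $x_t$, reveal $y_t^{b_t}$, and use the target $F=\{u_t^{b_t}:t\in[T]\}$. This target is consistent, and
\[
F(x_t)\subseteq\{y_t^{b_t},\bar u^0,\bar u^1\}.
\]
These three labels are independent of each other and of $\pi_t$, and each is uniform on two distinct values. So every label is unacceptable with conditional probability at least $1/8$.

\paragraph{Condition 3 implies learnability.}
By Theorem~\ref{thm:main}, it suffices to show that $L<\infty$ and $\Mix_\gamma(\cH)=\infty$ for some $\gamma>0$ imply $\cross(\cH)=\infty$. Fix $0<\varepsilon\le\gamma/(3k)$. Take $p$ from (F2) for the level sets. Let $n$ be large, and take a tree of depth $n$ all of whose plays are $\gamma$-refuted.

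\emph{Step 1: a balanced path.} Follow the point masses at independent uniform labels $\hat y_1,\dots,\hat y_n$. Then $x_t$ depends only on $\hat y_{<t}$. A \emph{cell} is a set of rounds defined by at most $p$ conditions of the form ``expert $E$ outputs $a$'' or ``expert $E$ does not output $a$''. There are polynomially many such definitions in $n$, and for each of them, membership of round $t$ depends only on $\hat y_{<t}$. By Azuma's inequality and a union bound, for large $n$ there is a path on which
\begin{equation}\label{eq:balance}
\Big|\,|\{t\in P\cap[m]:\hat y_t=a\}|-\tfrac1k|P\cap[m]|\,\Big|\le n^{2/3}
\end{equation}
for every cell $P$, every $m\le n$ and every $a\in\Y$. Fix this path.

\emph{Step 2: a good cell.} Call a nonempty $P\subseteq[n]$ \emph{good} if every $h\in\cH$ has a label $\bar h$ with $h(x_t)=\bar h$ for all but at most $\varepsilon|P|$ rounds $t\in P$. If $h$ shows that $P$ is not good, the level set of its most frequent label splits $P$ into two parts, each of size at least $\varepsilon|P|$. Split recursively, starting from $[n]$. If no part at depth less than $p$ were good, we would obtain a decision tree of depth $p$ with all leaves reached, contrary to (F2). So there is a good $P$ with $|P|\ge\varepsilon^pn$, and by (F1) it is a cell.

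Let $P_1$ be the first $\lceil|P|/2\rceil$ rounds of $P$, and let $P_2=P\setminus P_1$. By \eqref{eq:balance}, for large $n$ each label is predicted in at least $|P|/(3k)$ rounds of $P_1$.

\emph{Step 3: two hypotheses through each witness.} Fix $t\in P_2$. For $c\in\Y$, let $y^c$ be the witness that the tree returns if round $t$ of the path is changed to the point mass at $c$. The first $t-1$ rounds followed by this round form a play refuted by some mixture $Q$. Its last round has positive loss, so $y^c\ne c$. Applying this also with $y^c$ in place of $c$ shows that the witnesses $y^c$ take at least two distinct values.

Fix $c$ and a label $a$. Averaging over $Q$ gives a consistent target $F$ that rejects $a$ in more than a $\gamma$ fraction of the rounds of $P_1$ in which $a$ was predicted. This is more than $\gamma|P|/(3k)\ge\varepsilon|P|$ rounds. Some $h\in F$ has $h(x_t)=y^c$, and this $h$ satisfies $\bar h\ne a$. Use this once with an arbitrary $a$ to obtain $f$, and again with $a=\bar f$ to obtain $g$. Then $f(x_t)=g(x_t)=y^c$ and $\bar f\ne\bar g$. So $f$ and $g$ agree in at most $2\varepsilon|P|$ rounds of $P$.

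\emph{Step 4: a crossing set.} For each $t\in P_2$, choose such pairs for two distinct witnesses. Join distinct $t,t'\in P_2$ if a pair chosen for one of them agrees at the instance of the other. This graph has at most $4\varepsilon|P||P_2|$ edges. By Tur\'an's theorem it has an independent set of size at least $|P_2|/(8\varepsilon|P|+1)$, and the corresponding instances form a crossing set. Letting $n\to\infty$ gives $\cross(\cH)\ge1/(16\varepsilon)$. Since $\varepsilon$ can be arbitrarily small, $\cross(\cH)=\infty$.
\end{proof}

\section{Proof of the Results for the Public Setting}\label{app:public}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
A deterministic learner has the same worst-case loss in the public game, so $\Rp(T)\le\Rd(T)$.

Let $q=\Rd(T)$. By \citet[Theorem~6]{shao}, there are maps $x_t(b_{<t})$ and $y_t(b_{\le t})$ with the following property. For every $b\in\Y^T$, some target $F_b$ is consistent with the resulting sequence $(x_t,y_t)_{t\le T}$ and satisfies
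\begin{equation}\label{eq:q}
|\{t:b_t\notin F_b(x_t)\}|\ge q.
\end{equation}

Fix $\varepsilon>0$. The teacher is a public learner for horizon $T$ with guarantee $\Rp(T)+\varepsilon$. The student is a public learner for horizon $m$ with guarantee $\Rp(m)+\varepsilon$, extended arbitrarily to histories with no consistent target. Divide $[T]$ into $\lceil T/m\rceil$ consecutive blocks of length at most $m$, and restart the student in each block. Round $t$ runs as follows.
\begin{enumerate}
\item Both learners receive $x_t=x_t(b_{<t})$ and choose their distributions.
\item The teacher's prediction $a_t$ and the student's prediction $b_t$ are drawn using fresh independent uniform seeds.
\item The teacher receives the witness $y_t=y_t(b_{\le t})$. The student receives the witness $a_t$.
\end{enumerate}
There are only countably many transcripts, so every quantity below is measurable.

\paragraph{The teacher.}
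Fix all of the student's seeds. Then $b_{\le t}$ is a function of $a_{<t}$, and so are $x_t$ and $y_t$. The target $F_b$ is consistent with the teacher's witnesses. The teacher therefore faces a legal public adversary. With $U:=|\{t:a_t\notin F_b(x_t)\}|$, averaging over the fixed seeds gives
\[
\E\,U\le\Rp(T)+\varepsilon.
\]

\paragraph{The student.}
For a block $J$, let $Z_J$ be the maximum of $|\{t\in J:b_t\notin F(x_t)\}|$ over targets $F$ consistent with $(x_t,a_t)_{t\in J}$. Put $Z_J=0$ if there is no such target. Fix all of the teacher's seeds and the student's seeds before $J$. For $t\in J$, the pair $(x_t,a_t)$ is then a function of the student's earlier predictions in $J$.

Consider the adversary that plays these pairs as long as doing so leaves some target consistent. From the first failure, or from the end of a short block, it completes the $m$ rounds with any legal continuation. One exists, because it can repeat an earlier pair or start with any legal pair. This is a legal public adversary, and its payoff is always at least $Z_J$. Hence
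\[
\E\,Z_J\le\Rp(m)+\varepsilon.
\]

\paragraph{Combining the two.}
At most $U$ blocks contain a round with $a_t\notin F_b(x_t)$. In every other block $J$, the target $F_b$ is consistent with the student's witnesses, so it rejects at most $Z_J$ of the student's predictions. By \eqref{eq:q},
\[
q\le mU+\sum_JZ_J.
\]
Taking expectations and letting $\varepsilon\to0$ proves the inequality.

If $\Rp(T)=o(T)$, the inequality gives $\limsup_T\Rd(T)/T\le\Rp(m)/m$ for every $m$, and the right side tends to zero. For the last claim, take $m=\lceil\sqrt T\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:publictight}]
Let $\X=\N$ and $\Y_0=\{g_i,b_i,c_i:i\in\N\}$. For $e\in\N$ and functions $\alpha,r:\N\to\N$ that equal $1$ at all but finitely many points, define
\[
G_{e,\alpha,r}(x)=\{g_{\alpha(x)}\}\ \cup\ \{b_i:i\ne\alpha(x),\ x\ne e\}\ \cup\ \{c_s:s\ne e,\ r(s)\ne x\}.
\]
Apply Lemma~\ref{lem:embed} to this countable family.

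\paragraph{A public learner.}
On a repeated instance, predict a witness already seen there. This is always correct. On new instances, predict uniformly from $\{b_1,\dots,b_T\}$ until a witness not of the form $g_i$ appears. Such a witness identifies some $s\ne e$. If it is $b_i$ at the instance $x$, take $s=x$. If it is $c_s$, take that $s$. If it is a tag, read off the map $G$ and take any $s$ with $c_s\in G(1)$. From then on, predict $c_s$ on new instances.

Consider a round before the switch with a new instance and witness $g_i$. The prediction can be wrong only if the instance is $e$ or the sample is $b_i$. For any consistent target, the first case occurs at most once. The second has probability at most $1/T$ in each round, since the witness is chosen before the sample. The round that triggers the switch costs at most $1$. After it, only the instance $r(s)$ can cause a mistake, and it does so at most once. Hence $\Rp(T)\le4$.

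\paragraph{An adversary for deterministic learners.}
Present $x_t=t$. Set $\alpha(t)=i$ if the learner predicts $b_i$, set $\alpha(t)=i+1$ if it predicts $g_i$, and set $\alpha(t)=1$ otherwise. Reveal $g_{\alpha(t)}$. These witnesses place no constraint on $e$, on $r$, or on the tag index. At the end, choose a tag index that the learner never used. Then every prediction not of the form $c_s$ is wrong.

Suppose $n$ predictions have the form $c_s$. If $n=0$, the learner makes $T$ mistakes. Otherwise, let these predictions use $j$ distinct indices. For each such index $s$, let $r(s)$ be the first round in which $c_s$ was predicted. Let $e$ be the most frequent index, and set all remaining values of $\alpha$ and $r$ to $1$. Then at least $\max(j,n/j)\ge\sqrt n$ of these predictions are wrong. The total number of mistakes is at least $T-n+\sqrt n\ge\sqrt T$.
\end{proof}

\end{document}
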